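# A Primal Time Complexity Analysis of Multiple Kernel Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Multiple kernel clustering (MKC)*, due to Zhao, Kwok and Zhang, learns a large margin clustering together with its kernel. Their main theorem states that a cutting plane algorithm for this problem takes $O((D^{3.5}+nD)/\epsilon^2+D^{2.5}/\epsilon^4)$ time on $n$ samples with $D$ features. In this paper, we show that the theorem is false as stated, and that its bound holds once the two loops of the algorithm are exchanged. The proof is a short pigeonhole argument without duality. It covers the bias and the class balance constraint, makes no empirical assumption on iteration counts, and improves the dependence on $\epsilon$. For the unmodified algorithm, we prove that the number of constraints is still bounded independently of $n$ and $D$.

## 1 Introduction

*Maximum margin clustering (MMC)* [18] looks for the labeling of a data set on which a support vector machine attains the widest margin. The problem is non-convex, and one line of solvers [17, 20] combines the *cutting plane* method [5] with the *constrained concave-convex procedure (CCCP)* [14]. Zhao, Kwok and Zhang [19] extended this approach to learn a combination of kernels, with a *second order cone program (SOCP)* as the basic step. Their main result [19, Theorem 3.1] is the time bound

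$$O\left(\frac{D^{3.5}+nD}{\epsilon^2}+\frac{D^{2.5}}{\epsilon^4}\right),\tag{1.1}$$

where $\epsilon$ is the tolerance on the constraints. It rests on a Lagrangian argument that only $O(\epsilon^{-2})$ constraints are generated. That argument omits the bias and the balance constraint, and the number of CCCP steps is taken from experiments.

However, the statement itself needs a correction. We give six-dimensional data on which the algorithm of [19], with its subproblems solved optimally, generates at least a constant times $\epsilon^{-5/2}$ constraints. **We therefore prove (1.1) for the algorithm with the CCCP as the outer loop, and not for the algorithm as printed.** The clustering problem, the SOCP and the feasibility guarantee are unchanged. This order of the loops was used for a single kernel by Wang, Zhao and Zhang [17].

For convex problems, cutting plane bounds are well known. Joachims [3] obtains $O(\epsilon^{-2})$ iterations by a line search in the dual, and Chung et al. [1] obtain this order by following the growth of the primal norm. The sharper analyses of bundle methods [2, 6, 15, 16] use a dual line search or an aggregated cut, and then solve a recurrence for the gap. These arguments rely on strong convexity in all the model parameters, which fails for the bias. One can minimize over the bias inside the loss, as in [13], but this changes the cuts and the subproblems.

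In this paper, we borrow two ideas from that literature: strong convexity turns a violated constraint into progress, and the violation bounds the progress that remains. We apply them directly to pairs of iterates, so that no multiplier, aggregated cut or recurrence is needed. The bias costs only the inequality $xy\le(x+y)^2/4$, used as in Minty's parametrization of monotone maps [9]. The strong convexity of the multiple kernel regularizer is known through mixed norms [4, 7], and we prove it directly.

Section 2 describes the problem and the two algorithms. Section 3 proves the time bound. Section 4, which that proof does not use, treats the original order of the loops, and Section 5 concludes.

## 2 Multiple Kernel Clustering

**2.1 Formulation.** Let $\Phi_1,\dots,\Phi_M$ be feature maps of dimensions $D_1,\dots,D_M$, and put $D=\sum_kD_k\ge M$. Let $\phi_i\in\mathbb R^D$ be the concatenated features of the $i$th sample. The unknown $u=(v,b,\beta,\xi)$ consists of weights $v=(v_1,\dots,v_M)$, a bias $b$, kernel weights $\beta$ and a slack $\xi$. Write

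$$f_i(u)=v^T\phi_i+b,\qquad J(u)=\frac12\sum_{k=1}^M\frac{\|v_k\|^2}{\beta_k}+C\xi,$$

where $0/0=0$ and $x/0=\infty$ for $x>0$. Let $U$ be the set defined by

$$\beta\ge0,\qquad\sum_k\beta_k^2\le1,\qquad\xi\ge0,\qquad\Big|\sum_if_i(u)\Big|\le l.$$

The MKC problem [19, Eq. (2.7)] is

$$\min_{u\in U}J(u)\quad\text{s.t.}\quad\forall c\in\{0,1\}^n:\ \ g_c(u):=\frac1n\sum_{i=1}^nc_i\big(1-|f_i(u)|\big)\le\xi.\tag{2.1}$$

The smallest feasible slack is $L(u)=\max_cg_c(u)=\frac1n\sum_i(1-|f_i(u)|)_+$. We call $F(u)=J(v,b,\beta,L(u))$ the clustering objective.

Throughout, $0<\epsilon\le1$ and $0\le l\le n$. For larger $l$ the problem is trivial, since $v=0$, $b=1$ has objective zero. Let $\rho>0$ satisfy $\frac1n\sum_i\|\phi_i\|^2\le\rho^2$. We regard $\rho$, like $C$, as a constant, because scaling the features by $\lambda$ amounts to multiplying $C$ by $\lambda^2$.

Subtracting the mean from the $\phi_i$ and absorbing it into $b$ changes no $f_i$ and preserves the bound $\rho$. We therefore assume $\sum_i\phi_i=0$. The balance constraint then reads $|b|\le l/n$, so $|b|\le1$.

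**2.2 Cutting Plane Algorithms.** For a labeling $z\in\{\pm1\}^n$, define the affine functions

$$h_c^z(u)=\frac1n\sum_{i=1}^nc_i\big(1-z_if_i(u)\big)\ \ge\ g_c(u).$$

Equality holds when $z=\operatorname{sgn}f(u)$, where $\operatorname{sgn}0=1$. Given a working set $\Omega\subseteq\{0,1\}^n$, the convex subproblem [19, Eq. (2.13)] is

$$S(z,\Omega):\qquad\min_{u\in U}J(u)\quad\text{s.t.}\quad\forall c\in\Omega:\ h_c^z(u)\le\xi.$$

The point $v=0$, $b=0$, $\xi=1$ is feasible, the sublevel sets are compact, and $\beta_k\le1$. Hence a minimizer exists, and every minimizer satisfies

$$\tfrac12\|v\|^2\le J(u)\le C.\tag{2.2}$$

The method of [19] may change the labeling between any two cuts.

> **Algorithm 1** (original order [19]). Start with $\Omega=\emptyset$.
>
> 1. Solve (2.1) restricted to $c\in\Omega$. This is implemented by the CCCP, which starts from an unspecified point and repeatedly replaces $u$ by a minimizer of $S(\operatorname{sgn}f(u),\Omega)$.
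> 2. Maximize $g_c(u)$ by taking $c_i=1$ exactly when $|f_i(u)|<1$. If $g_c(u)>\xi+\epsilon$, add $c$ to $\Omega$ and go to step 1. Otherwise return $u$.

After the loops are exchanged, the labeling stays fixed until the cutting plane loop has finished. As in [19], the CCCP has a fixed relative tolerance $\alpha\in(0,1)$. Its test also allows for the error $C\epsilon$ of the inner loop.

> **Algorithm 2** (exchanged order). Start with any labeling $z$. In pass $j=1,2,\dots$:
>
> 1. Set $\Omega=\emptyset$.
> 2. Let $u$ minimize $S(z,\Omega)$. Maximize $h_c^z(u)$ by taking $c_i=1$ exactly when $z_if_i(u)<1$. If $h_c^z(u)>\xi+\epsilon$, add $c$ to $\Omega$ and repeat this step.
> 3. Set $u^{(j)}=u$. If $j\ge2$ and $F(u^{(j)})\ge(1-\alpha)F(u^{(j-1)})-C\epsilon$, return $u^{(j-1)}$. Otherwise set $z=\operatorname{sgn}f(u)$.

**2.3 Accuracy of the Algorithm.** Algorithm 2 retains the guarantee of [19, Theorem 2.3], and its output is nearly stationary for the CCCP.

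**THEOREM 2.1.** *If Algorithm 2 returns $u=(v,b,\beta,\xi)$, then $(v,b,\beta,\xi+\epsilon)$ is feasible in (2.1). Moreover, the full CCCP step $S(\operatorname{sgn}f(u),\{0,1\}^n)$ has optimal value at least $(1-\alpha)F(u)-2C\epsilon$.*

*Proof.* Every pass ends with $L\le\max_ch_c^z\le\xi+\epsilon$. This gives feasibility and, by (2.2),

$$F(u^{(j)})\le J(u^{(j)})+C\epsilon\le2C.\tag{2.3}$$

The last pass $j$ solves a relaxation of the full step. The value of that step is thus at least $J(u^{(j)})\ge F(u^{(j)})-C\epsilon$, and the stopping test gives the claim. □

## 3 Time Complexity Analysis

We measure time as in [19]. For an SOCP with $N$ variables and $m$ cones of total dimension $N'$, an interior point method improves the accuracy by a constant factor in $O(\sqrt m)$ steps, each costing $O(N^2N')$ [8, 12]. A solve is therefore charged $O(\sqrt m\,N^2N')$. Its result is treated as exact, and the logarithmic factor for numerical precision is not counted. Implied constants depend only on $C$, $\rho$ and $\alpha$.

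**THEOREM 3.1.** *From any initial labeling, Algorithm 2 solves $O(\epsilon^{-3/2}\log(2/\epsilon))$ SOCPs and takes*

$$O\left(\Big(\frac{D^{3.5}+nD}{\epsilon^{1.5}}+\frac{D^2}{\epsilon^{3.75}}\Big)\log\frac2\epsilon\right)$$

*time. In particular, it adds $O(\epsilon^{-2})$ constraints and satisfies the bound (1.1).*

Call one execution of step 2 an *iteration*. We first bound its cost, then show that $J$ grows quadratically away from a minimizer, and finally use this growth to count the iterations.

**LEMMA 3.1.** *An iteration takes $O(nD+D^{3.5}+D^2|\Omega|^{1.5})$ time.*

*Proof.* The inequality $\|v_k\|^2/\beta_k\le a_k$ is the cone constraint $\|(2v_k,a_k-\beta_k)\|\le a_k+\beta_k$. Thus $S(z,\Omega)$ is an SOCP in $O(D)$ variables, and both the number of cones and their total dimension are $O(D+|\Omega|)$. Solving it costs $O(D^2(D+|\Omega|)^{1.5})$. Computing the $f_i$, the vector $c$ and the coefficients of $h_c^z$, which are then stored, costs $O(nD)$. □

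**LEMMA 3.2.** *If $u$ minimizes $S(z,\Omega)$ and $u'$ is feasible for it, then $J(u')-J(u)\ge\frac16\|v'-v\|^2$.*

*Proof.* Use the coordinates $\theta_k=\beta_k^2$, in which all the constraints are linear. Then

$$J-\frac16\|v\|^2=\frac12\sum_k\frac{\|v_k\|^2}{\omega(\theta_k)}+C\xi,\qquad\omega(\theta)=\frac{3\sqrt\theta}{3-\sqrt\theta}.$$

The function $\omega$ is concave on $[0,1]$, because $\omega'(x^2)=9/(2x(3-x)^2)$ decreases for $x\in(0,1]$. Since $\|v_k\|^2/y$ is jointly convex and non-increasing in $y$, the function $J-\frac16\|v\|^2$ is convex. Comparing $u$ with the feasible point $(1-\lambda)u+\lambda u'$ in these coordinates gives

$$J(u)\le(1-\lambda)J(u)+\lambda J(u')-\tfrac16\lambda(1-\lambda)\|v'-v\|^2.$$

Subtract $J(u)$, divide by $\lambda$, and let $\lambda\downarrow0$. □

**LEMMA 3.3.** *A pass adds at most $8(E+48C\rho^2)\,\epsilon^{-3/2}$ constraints, where $E=2+\rho\sqrt{2C}$.*

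*Proof.* Let $h_t$ be the $t$th function $h_c^z$ added in the pass, and let $u_t$ be the iterate at which it was chosen. In this proof, subscripts on $v,b,\xi$ refer to iterates. By (2.2), the violation $e_t=h_t(u_t)-\xi_t$ lies in $(\epsilon,E]$. Let $\tau_t\in[-1,1]$ be the coefficient of $b$ in $h_t$, and put $q_t=b_t+\tau_t\in[-2,2]$.

Fix $s<t$. The point $u_t$ is feasible for the $s$th subproblem, and $u_s$ becomes feasible for every subproblem of the pass when its slack is raised by $e_s$. With Lemma 3.2, these two facts give

$$\tfrac16\|v_t-v_s\|^2\le J(u_t)-J(u_s)\le Ce_s.\tag{3.1}$$

Next, $h_s(u_t)\le\xi_t$ because $h_s$ is already in the working set, and $h_t(u_s)\le h_s(u_s)$ because $h_s$ was the most violated constraint at $u_s$. The gradient of $h_t-h_s$ in $v$ has norm at most $\frac1n\sum_i\|\phi_i\|\le\rho$. Hence

$$\begin{aligned}e_t&\le(h_t-h_s)(u_t)-(h_t-h_s)(u_s)\\&\le\rho\|v_t-v_s\|+(\tau_t-\tau_s)(b_t-b_s)\\&\le\rho\|v_t-v_s\|+\tfrac14(q_t-q_s)^2.\end{aligned}\tag{3.2}$$

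Divide $[-2,2]$ into at most $4/\sqrt\epsilon$ intervals of length at most $\sqrt{2\epsilon}$. Group the indices $t$ by the interval containing $q_t$ and by the number $\eta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\eta<e_t\le2\eta$.

For $s<t$ in one group, (3.2) gives $\rho\|v_t-v_s\|>\eta/2$. By (3.1), $J$ rises by more than $\eta^2/(24\rho^2)$ from each member of the group to the next, but never exceeds its value at the first member by more than $2C\eta$. A nonempty group has $\eta<E$, so its size is at most

$$1+\frac{48C\rho^2}{\eta}\le\frac{E+48C\rho^2}{\eta}.$$

Summing over the intervals and using $\sum_\eta1/\eta=2/\epsilon$ proves the lemma. □

It remains to count the passes. If the algorithm continues after pass $j\ge2$, then its stopping test and (2.3) give

$$C\epsilon<(1-\alpha)F(u^{(j-1)})\le2C(1-\alpha)^{j-1}.$$

There are therefore at most $2+\alpha^{-1}\ln(2/\epsilon)$ passes. Each has $T=O(\epsilon^{-3/2})$ iterations by Lemma 3.3, and so costs $O((nD+D^{3.5})T+D^2T^{2.5})$ by Lemma 3.1. This proves Theorem 3.1. □

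## 4 The Original Order of the Loops

We now show that Algorithm 1 can violate (1.1), and then prove a weaker bound that it always satisfies.

**4.1 A Lower Bound.** The idea is to produce a whole sphere of nearly optimal hyperplanes, on which each constraint is accurate only within a small cap. A similar covering idea underlies the classical lower bound for Kelley's method [11, Section 3.3.2].

**THEOREM 4.1.** *Fix $D\ge3$, $M=1$ and $l>0$. There exist $C,\kappa>0$ and unit vectors $\phi_1,\phi_2,\ldots\in\mathbb R^D$ with the following property. For every sufficiently small $\epsilon$ and all even $n\ge n_0(\epsilon)$, Algorithm 1 on $\phi_1,\dots,\phi_n$, with step 1 solved to global optimality, adds at least $\kappa\epsilon^{-(D-1)/2}$ constraints.*

*Proof.* Let $\mu$ be the uniform distribution on the unit sphere. Choose the $\phi_i$ in antipodal pairs so that their empirical distributions converge weakly to $\mu$. Independent uniform pairs do so almost surely.

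The integral $\int(1-|v^Ty|)_+\,d\mu(y)$ is a function $\ell(\|v\|)$ that is continuous, positive, non-increasing and tends to zero. Choose $r_1$ with $\ell(r_1)\le\ell(5)/2$, and take $C>r_1^2/\ell(5)$. Let $r$ minimize $G(x)=x^2/2+C\ell(x)$ over $x\ge0$. Then $r>5$, since $G(x)\ge C\ell(5)>G(r_1)$ for $x\le5$. We identify each vector $w$ of norm $r$ with the hyperplane $v=w$, $b=0$, $\beta=1$.

*Every such $w$ needs an accurate constraint.* Suppose the algorithm stops at $u$ with working set $\Omega$. As in (2.2), $\|v\|^2\le2C$. The loss is 1-Lipschitz in $v$ and in $b$, and $|b|\le l/n$. So $L$ converges to $\ell(\|v\|)$ uniformly for bounded $v$ as $n\to\infty$. For large $n$ and all $\|w\|=r$, the choice of $r$, the stopping test and the optimality of $u$ give, in turn,

$$F(w)\le F(u)+C\epsilon\le J(u)+2C\epsilon\le\frac{r^2}2+C\max_{c\in\Omega\cup\{0\}}g_c(w)+2C\epsilon.$$

Hence some $c\in\Omega\cup\{0\}$ has $L(w)-g_c(w)\le2\epsilon$. We say that $c$ *serves* $w$.

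*One constraint cannot serve two distant points.* Take distinct $w,w'$ of norm $r$ in the positive orthant. Put

$$A(y)=1-|w^Ty|,\qquad A'(y)=1-|w'^Ty|,\qquad\psi=A_++A'_+-(A+A')_+.$$

The function $\psi$ is continuous and non-negative. It equals $\min(|A|,|A'|)$ where $A$ and $A'$ have opposite signs. If one $c$ serves both points, then adding the two inequalities yields

$$\frac1n\sum_i\psi(\phi_i)\le4\epsilon.\tag{4.1}$$

In suitable orthonormal coordinates, $w=(p,\delta,0,\dots,0)$ and $w'=(p,-\delta,0,\dots,0)$, where $0<\delta\le r/\sqrt2\le p\le r$. Consider the rectangle

$$|py_1-1|\le\frac\delta{4r},\qquad\frac1{2r}\le y_2\le\frac1r.$$

On it, $w^Ty\ge1+\delta/(4r)$ and $0<w'^Ty\le1-\delta/(4r)$, so $\psi\ge\delta/(4r)$. The rectangle has area at least $\delta/(4r^3)$. Since $r>5$, it lies in the disc of radius $1/2$ about the origin, where the density of $(y_1,y_2)$ under $\mu$ has a positive lower bound. Therefore

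$$\int\psi\,d\mu\ge\kappa_1\|w-w'\|^2$$

for a constant $\kappa_1>0$ depending only on $D$ and $r$.

Now choose a finite set $W$ of vectors of norm $r$ in the positive orthant, with pairwise distances at least $\sqrt{5\epsilon/\kappa_1}$. A maximal such set has $|W|\ge\kappa_2\epsilon^{-(D-1)/2}$ for a constant $\kappa_2>0$, by comparing surface areas. For large $n$, weak convergence makes (4.1) fail for every pair in $W$. Hence $|\Omega|+1\ge|W|$. □

Take $D=6$ and $n\ge\max\{n_0(\epsilon),\epsilon^{-2}\}$. Every round examines all the samples, so the time is at least a constant times $n\epsilon^{-5/2}$. The bound (1.1) would give $O(n\epsilon^{-2})$. Larger $D$, with the corresponding $C$, rules out every other fixed exponent.

These are also valid runs of the CCCP implementation. The feasible set of $S(z,\Omega)$ lies in that of the restricted problem. Thus a CCCP started at a global minimizer produces only global minimizers, and stops within two steps because the objective does not change. This meets the assumption in [19] of fewer than ten steps per round.

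The gap in [19, Lemma 3.2] is that a solution of the non-convex primal problem is identified with a minimizer of its Lagrangian. Indeed, Eqs. (3.22) and (3.27) of [19] force all the auxiliary variables $t_i$ there to equal 1, contradicting Eq. (3.24).

**4.2 A Bound Independent of the Data Size.** The claim in [19] that the number of constraints is bounded independently of $n$ and $D$ is nevertheless correct.

**THEOREM 4.2.** *For any CCCP starting points and any positive numbers of CCCP steps, Algorithm 1 adds at most $(1+4E/\epsilon)^{1+32C\rho^2/\epsilon^2}$ constraints.*

*Proof.* Let $g_t$ be the $t$th added constraint, chosen at $u_t$. For $s<t$, we have $g_s(u_t)\le\xi_t$ and $g_t(u_s)\le g_s(u_s)$. As in (3.2),

$$\epsilon<(g_t-g_s)(u_t)-(g_t-g_s)(u_s)\le\frac1n\sum_i|f_i(u_t)-f_i(u_s)|.\tag{4.2}$$

The matrix $\frac1n\sum_i\phi_i\phi_i^T$ has trace at most $\rho^2$, so at most $32C\rho^2/\epsilon^2$ of its eigenvalues exceed $\epsilon^2/(32C)$. Let $\Pi$ project onto the span of their eigenvectors. By (2.2), $\|v_t-v_s\|^2\le8C$. By the Cauchy–Schwarz inequality, $(I-\Pi)(v_t-v_s)$ therefore contributes at most $\epsilon/2$ to (4.2).

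It follows that the points $(\Pi v_t,b_t)$ are more than $\epsilon/2$ apart in the norm $\rho\|v\|+|b|$. The balls of radius $\epsilon/4$ around them are disjoint and lie in a ball of radius $E+\epsilon/4$. Comparing volumes gives the bound. □

In the case $b=0$ considered in the proof in [19], (4.2) gives $\rho\|v_t-v_s\|>\epsilon$. By Lemma 3.2 and (2.2), at most $1+6C\rho^2/\epsilon^2$ constraints are then added in rounds whose last SOCP uses a given labeling $z$. In that case, the count claimed in [19] is valid for each labeling separately.

## 5 Conclusions

The time bound stated for multiple kernel clustering holds, with a better dependence on $\epsilon$, when the labeling is kept fixed during the cutting plane loop. The proof reduces to the two inequalities (3.1) and (3.2) between pairs of iterates. With the original order of the loops, the bound fails in general, although the number of constraints remains bounded independently of the data size. We have not determined whether particular initialization rules, such as a fixed starting point, restore the bound for that order.
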